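# Stochastic Gradient EM Confines an Over-Parameterized Gaussian Mixture to a Quarter of the Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

We fit an $n$-component Gaussian mixture to a single Gaussian in $\mathbb R^d$ by gradient EM, using one fresh sample per step and a constant step size $h$. The fitted means end up in a cloud of radius of order $\sqrt h$, and we ask what shape this cloud has. We prove that it is flat. From every initialization with distinct means, the long-run covariance of the means, divided by $h$, converges in law as $h\to0$ to a random matrix of rank exactly
$$k=\min\{n-1,\lfloor (d+1)/4\rfloor\}.$$
Its range is uniformly distributed, and on that range it is a Wishart matrix with $d/2-k$ degrees of freedom. The mean squared parameter error is therefore $(d/2+k(d/2-k)+o(1))h$. Each extra component increases this error until there are about $d/4$ of them, and further components are free to leading order.

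## 1 Introduction

Gaussian mixture models (GMM) are often fitted with more components than the data require. Xu, Fazel and Du [1] analyzed the basic instance, in which $n$ components learn one Gaussian. They showed that population gradient EM converges from any starting point, although slowly.

**Gradient EM with samples.** On large data sets the population gradient is replaced by a sampled one. With a constant step size the means then never settle. They form a small cloud that keeps moving around the true mean, which raises a question with no counterpart for a single component:

> *What is the shape of the cloud formed by the redundant components?*

One would expect the cloud to fill $\mathbb R^d$ once $n>d$. The data are isotropic, and the noiseless dynamics contract the longest axes of the cloud fastest. We show that this expectation is wrong.

- We find the exact small-step limit of the long-run law of the cloud's center and covariance, for all $n$, all $d$ and every initialization. The cloud occupies at most $\lfloor(d+1)/4\rfloor$ dimensions.
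- We obtain the exact price of over-parameterization in parameter error, and show that it saturates.
- We prove a growth estimate for simplices spanned by the means that is uniform over all nondegenerate shapes. This lets us treat the discrete algorithm over an infinite horizon.

### 1.1 Gaussian mixture model

Let $\phi$ be the density of $\mathcal N(0,I_d)$, which is the data distribution. The model is $p_{\boldsymbol\mu}(x)=\sum_{i=1}^n\pi_i\phi(x-\mu_i)$, with fixed weights $\pi_i>0$ summing to one. The loss is $\mathcal L=\mathrm{KL}(\phi\,\|\,p_{\boldsymbol\mu})$. Put
$$\omega_i(x)=\frac{\phi(x-\mu_i)}{p_{\boldsymbol\mu}(x)},\qquad \psi_i=\pi_i\omega_i,\qquad \tilde\psi=\sum_i\psi_i\mu_i .$$
Thus $\psi_i$ is the membership weight computed in the E step. We write $\mathbb E_x$ for expectation over $x\sim\phi$, and set $\mathcal I=\mathbb E_x\|\tilde\psi(x)\|^2$ and $R=\max_i\|\mu_i\|$.

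**Fact 1** ([1, Lemmas 9 and 12]). *We have $\mathbb E_x[\omega_i(x)(x-\mu_i)]=-\mathbb E_x[\omega_i(x)\tilde\psi(x)]$. Moreover, for an absolute constant $c>0$,*
$$\mathcal I\ge \frac{c\,\pi_{\min}^2\exp(-8\sum_i\|\mu_i\|^2)}{d(1+R\sqrt d)^2}\,R^4 .$$

### 1.2 Stochastic gradient EM

Let $x_0,x_1,\dots$ be independent samples from $\phi$, and let $0<h\le\pi_{\min}/2$. From a deterministic initialization, the algorithm runs
$$\mu_i(t+1)=\mu_i(t)+h\,\omega_i(x_t)\,\big(x_t-\mu_i(t)\big).\tag{1}$$
For equal weights, this is the update of [1] with step size $\eta=nh$ and the expectation replaced by one sample. For general weights, component $i$ has step size $h/\pi_i$, as in Titterington's recursive EM [2].

A **long-run law** is a weak limit point, as $T\to\infty$, of $\frac1T\sum_{t<T}\mathrm{Law}(\boldsymbol\mu(t))$. It describes the state at a uniformly random time of a long run.

### 1.3 Notation

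The cloud has center $m=\sum_i\pi_i\mu_i$, offsets $\delta_i=\mu_i-m$ and covariance $\Sigma=\sum_i\pi_i\delta_i\delta_i^\top$. Let
$$S=\operatorname{tr}\Sigma,\qquad U=\sum_i\pi_i\|\mu_i\|^2=\|m\|^2+S,\qquad b_r=r(d/2-r).$$
Here $U$ is the parameter error plotted in [1], a weighted form of their potential.

For real $p>r-1$, the Wishart law $\mathcal W_r(p)$ has density proportional to $(\det G)^{(p-r-1)/2}e^{-\operatorname{tr}G/2}$ on positive definite $r\times r$ matrices. This function is integrable exactly when $p>r-1$, and then $\operatorname{tr}G\sim\chi^2_{rp}$.

For $1\le r\le\lfloor(d+1)/4\rfloor$, let $\lambda_r$ be the law of $Q^\top GQ$. Here $G\sim\mathcal W_r(d/2-r)$, and $Q$ is an independent, uniformly random $r\times d$ matrix with orthonormal rows. Let $\lambda_0$ be the point mass at $0$. The mean trace under $\lambda_r$ is $b_r$.

A prime denotes the value after one step with sample $x$, and $X=xx^\top-I$. Positive constants $c,C$ may depend on $n,d,\pi$ and on the order of a moment, but never on $h$ or the initialization. We write $A=O_*(B)$ if $\|A\|\le C(1+\|x\|+U)^CB$, omitting $\|x\|$ when $A$ does not depend on $x$. Finally, $\nu(f)=\int f\,d\nu$.

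### 1.4 Technical overview

**Multiplicative noise.** Near the optimum, one step multiplies every offset by approximately $I+hX$. Together with the fluctuation of the center, this makes the logarithm of a small $r$-dimensional volume grow by $h^2b_r$ per step on average. The $r$-th dimension contributes $b_r-b_{r-1}=d/2+1-2r$, which is positive exactly when $4r<d+2$. This is where the quarter comes from.

**A diffusion with several equilibria.** On the time scale $h^{-2}$, the matrix $\Sigma/h$ is governed by a diffusion that conserves rank. Every $\lambda_r$ is invariant for it.

**Selecting the rank.** A simplex spanned by $k+1$ means cannot grow forever, so the contraction due to the loss must offset the growth rate $b_k$. This forces the mean of $S/h$ to be at least $b_k$ in the limit, which only $\lambda_k$ achieves.

## 2 Related work

### 2.1 Over-parameterized mixtures

For two symmetric components fitted to one Gaussian, Dwivedi et al. [3] and Wu and Zhou [4] analyzed the slow rates of batch EM. Chen et al. [5] proved that the stationary point is unique for any number of components, and [1] proved global convergence. Zhou et al. [6] treat well-separated ground truths and obtain a $1/T^2$ rate, with a polynomial sample bound for a fixed batch. Wang, Charisopoulos and Fazel [7] obtain local linear convergence with modified gradient methods. These works do not describe the law of the iterates under sampling noise.

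### 2.2 Long-run laws of SGD

At a strongly convex minimum, the rescaled stationary law of stochastic gradient descent (SGD) is asymptotically Gaussian [8]. For convex objectives with flat minima, Zhang, Mao and Mukherjee [9] obtain non-Gaussian limits, on the scale $h^{1/4}$ in the quartic case. Our loss is quartic in the offsets, but it is nonconvex and the noise in the offsets vanishes with them. Both the scale and the limit are different.

The closest phenomena are the stochastic collapse of Chen et al. [10] and the rank deficiency found by Varre, Sagitova and Flammarion [11]. For continuous-time models of SGD on neural networks, they show that noise can attract parameters to simpler invariant sets. We determine the surviving rank and the limit law for a discrete algorithm. Our low-rank configurations of distinct means are not invariant under that algorithm (Proposition 6).

### 2.3 Sources of the techniques

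Our limit process is a Brownian motion of ellipsoids [12] with a confining drift. Lyapunov spectra of isotropic matrix products go back to Newman [13]. The link between such processes and Wishart laws, including the condition $p>r-1$, is the matrix Dufresne identity of Rider and Valkó [14]. We use perturbed test functions as in [15]. Excluding boundary equilibria through average logarithmic growth is an idea from the theory of stochastic persistence [16].

## 3 Main results

### 3.1 The shape of the cloud

**Theorem 2 (Main result).** *Fix $n,d,\pi$ and $1\le n_0\le n$, and let*
$$k=\min\{n_0-1,\lfloor(d+1)/4\rfloor\}.$$
*For each $h$, start (1) from any configuration with exactly $n_0$ distinct means, and let $\nu_h$ be any long-run law (one always exists). As $h\to0$, the law of $(m/\sqrt h,\ \Sigma/h)$ under $\nu_h$ converges weakly, and with all moments, to*
$$\mathcal N(0,I_d/2)\otimes\lambda_k .$$

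For example, let $d=100$ and take any $n\ge26$ distinct initial means. Then $75$ eigenvalues of $\Sigma/h$ tend to zero. The other $25$ converge in law to the squared singular values of a $25\times25$ standard Gaussian matrix.

**Remark 3.** The noiseless update acts in the opposite direction. By Lemma 11, at $m=0$ it sends $\Sigma$ to $\Sigma-2h\Sigma^2$ to leading order. This moves ratios of nonzero eigenvalues toward one.

**Remark 4.** The initialization may depend on $h$ and may lie in the exponentially slow regions of [1, Theorem 7]. We let $T\to\infty$ first and then $h\to0$, and we make no claim about mixing times.

### 3.2 The price of over-parameterization

**Corollary 5.** *In the setting of Theorem 2,*
$$U/h\ \Rightarrow\ \tfrac12\chi^2_d+\chi^2_{k(d/2-k)},\qquad \mathcal L/h\ \Rightarrow\ \tfrac14\chi^2_d,$$
*with convergence of all moments. The two summands are independent, and $\chi_0^2=0$.*

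A single component has mean squared error asymptotic to $hd/2$. The $r$-th extra component adds $h(d/2+1-2r)_+$, for a total excess of about $hd^2/16$ at saturation. The loss registers none of this to leading order.

The flattening is a separation of scales, since at a fixed step size the means are affinely independent.

**Proposition 6.** *Let $1\le j\le d-1$. Any $j+1$ means that are distinct at time $0$ are almost surely affinely independent at all times $t\ge j$.*

## 4 Proof overview

### 4.1 Difficulties of a long-run analysis

A diffusion approximation alone cannot prove Theorem 2, for two reasons. First, a long run occasionally throws a component far away, where the restoring force is exponentially small. Second, the diffusion conserves rank while the algorithm does not. When the cloud is very thin, the discarded nonlinear terms exceed its thickness, and we must show that they cannot hold it near a lower rank.

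### 4.2 Proof ideas for Theorem 2

The four lemmas below are proved in Appendix B.

**Step 1: Localization.** We combine Fact 1 with an exponential potential.

**Lemma 7.** *Long-run laws exist and are stationary. Along the defining subsequence, integrals of continuous functions of polynomial growth converge. For each $p\ge1$ and all $h\le h_0(n,d,\pi,p)$, every long-run law satisfies $\nu(U^p)\le Ch^p$.*

**Step 2: The limit equation.** For smooth compactly supported $f$ on symmetric matrices, define
$$\mathcal Af(Z)=Df(Z)\big[2Z+(\operatorname{tr}Z)I-2Z^2\big]+\tfrac12\mathbb E_x\,D^2f(Z)[XZ+ZX,\,XZ+ZX].$$

**Lemma 8.** *Let $(z,Z)$ be a limit in law of $(m/\sqrt h,\Sigma/h)$ under $\nu_h$, along a sequence $h\to0$. Then $z\sim\mathcal N(0,I/2)$ is independent of $Z$, and $\mathbb E\,\mathcal Af(Z)=0$ for all $f\in C_c^\infty$.*

**Lemma 9.** *Let $\lambda$ be a probability measure on positive semidefinite matrices with $\lambda(\mathcal Af)=0$ for all $f\in C_c^\infty$. Then $\lambda$ is a mixture of the laws $\lambda_r$, $0\le r\le\lfloor(d+1)/4\rfloor$.*

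**Step 3: Volume growth.** This is the main step. We show that the nonlinear terms help a thin simplex to grow.

**Lemma 10.** *For every integer $k$ with $1\le k\le\min\{n_0-1,d-2\}$, we have $\liminf_{h\to0}\nu_h(S)/h\ge b_k$.*

**Step 4: Proof of Theorem 2.** By Lemma 7, the rescaled laws are tight and have bounded moments of every order. It suffices to identify a subsequential limit $(z,Z)$.

Means that coincide at time $0$ coincide forever, so $\operatorname{rank}Z\le n_0-1$. By Lemmas 8 and 9, $z$ is as claimed and $Z$ has law $\sum_{r\le k}c_r\lambda_r$ for some probability vector $(c_r)$. If $k=0$ we are done.

Otherwise $d\ge4k-1\ge k+2$, so Lemma 10 gives $\sum_{r\le k}c_rb_r\ge b_k$. Since $b_0<b_1<\dots<b_k$, we get $c_k=1$. ∎

**Proof of Corollary 5.** The first claim follows from $U=\|m\|^2+S$. For the second, log-sum-exp has bounded third derivatives, so
$$\log\frac{p_{\boldsymbol\mu}(x)}{\phi(x)}=\langle x,m\rangle-\frac U2+\frac12x^\top\Sigma x+O_*(U^{3/2}).\tag{2}$$
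Hence $\mathcal L=\|m\|^2/2+O_*(U^{3/2})$, and Lemma 7 controls the remainder. ∎

## 5 Conclusion

Sampling noise gives the redundant components of a Gaussian mixture a definite geometry. They spread over at most $\lfloor(d+1)/4\rfloor$ dimensions, with a Wishart covariance. We have not treated minibatches, unequal weights with a common step size, or ground truths with several components. It would also be useful to quantify how small $h$ must be in terms of $n$ and $d$.

## Appendix A. Auxiliary lemmas

### A.1 One step of the algorithm

**Lemma 11.** *Write $\delta_i'=\delta_i+h\zeta_i$. Then*
$$m'=(1-h)m+hx+O_*(hS),\qquad \zeta_i=X\delta_i+O_*(\sqrt{SU}),$$
$$\mathbb E_x\zeta_i=(mm^\top-\Sigma)\delta_i+O_*(\sqrt S\,U^{3/2}).$$

*Proof.* Put $y=x-m$ and $\ell_i=\langle y,\delta_i\rangle-\|\delta_i\|^2/2=O_*(\sqrt S)$. The function $\omega_i=e^{\ell_i}/\sum_j\pi_je^{\ell_j}$ has bounded derivatives in $\ell$, so
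$$\omega_i-1=\langle y,\delta_i\rangle+\tfrac12\langle yy^\top-I,\ \delta_i\delta_i^\top-\Sigma\rangle+O_*(S^{3/2}).$$
Hence $\tilde\delta:=\sum_j\psi_j\delta_j=\Sigma y+O_*(S^{3/2})$. The first two claims now follow from the exact identities
$$m'=m+h(y-\tilde\delta),\qquad \zeta_i=(\omega_i-1)y-\omega_i\delta_i+\tilde\delta .$$
Fact 1 gives $\mathbb E_x\zeta_i=-\mathbb E_x[(\omega_i-1)(m+\tilde\delta)]$. Since $\mathbb E_xy=-m$ and $\mathbb E_xyy^\top=I+mm^\top$,
$$\mathbb E_x[\omega_i-1]=-\langle m,\delta_i\rangle+O_*(S\sqrt U),\qquad \mathbb E_x[(\omega_i-1)\tilde\delta]=\Sigma\delta_i+O_*(S^{3/2}\sqrt U).$$
This proves the third claim. ∎

**Proof of Proposition 6.** Suppose the chosen means are distinct and their affine hull has dimension $r\le j<d$. Almost surely $x$ lies outside this hull. The vectors $\mu_i'-x=(1-h\omega_i)(\mu_i-x)$ then span a space of dimension $r+1$, and no two are parallel. So the new means are distinct and have affine dimension $r$ or $r+1$. It suffices to show that the dimension increases almost surely when $r<j$.

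Fix a nonzero $(\alpha_i)$ with $\sum\alpha_i=0$ and $\sum\alpha_i\mu_i=0$. If the dimension stays $r$, some linear functional equals $1$ on every $\mu_i'-x$. It equals $1/(1-h\omega_i)$ on $\mu_i-x$, so $\sum\alpha_i/(1-h\omega_i)=0$. Equivalently,
$$\sum_i\frac{\alpha_i\,\phi(x-\mu_i)}{1-h\omega_i(x)}=0 .$$
The left side is real analytic in $x$. Its denominators lie in $[1/2,1]$, so one term dominates far along a generic ray. It is therefore not identically zero, and its zero set is null. ∎

### A.2 Simplices spanned by the means

Relabel $k+1$ affinely independent means as $\mu_0,\dots,\mu_k$, where $k<d$. Let $V$ be the volume of their simplex, let $u_i=\mu_i-\mu_0$ for $1\le i\le k$, and let $P$ be the orthogonal projection onto the span of the $u_i$.

To analyze one step, rotate so that this span is $\mathbb R^k\times\{0\}$. Let $a_1,\dots,a_k\in\mathbb R^k$ be the basis dual to $(u_i)$. Write $w=x-\mu_0=(\xi,w_\perp)\in\mathbb R^k\times\mathbb R^{d-k}$, and set
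$$e_i(w)=\frac{\omega_i}{\omega_0}=e^{\langle w,u_i\rangle-\|u_i\|^2/2},\qquad g(w)=\sum_{i=1}^ka_i\,(e_i(w)-1).$$
The function $g$ depends only on $\xi$. Its Jacobian in $w$ is $\nabla g=\sum_ie_ia_iu_i^\top$.

**Lemma 12.** *Let $N=\omega_0(gw^\top-\nabla g)$ and $J=[I_k\ 0]+hN$. Then $V'/V=\det(JJ^\top)^{1/2}$, and $P'$ projects onto the row space of $J$. Also, with $\hat h=h\omega_0/(1-h\omega_0)$ and*
$$v=\sum_{i=1}^k\theta_ia_i,\qquad\theta_i=\frac{\hat h(e_i-1)}{1-\hat h(e_i-1)},$$
*we have*
$$\frac{V'}V=\prod_{i=1}^k(1-h\omega_i)\cdot\sqrt{(1+\langle v,\xi\rangle)^2+\|v\|^2\|w_\perp\|^2}\ \ge\ 2^{-k}\frac{\|w_\perp\|}{\|w\|}.\tag{3}$$

*Proof.* By (1), $u_i'=(1-h\omega_i)u_i+h(\omega_i-\omega_0)w$. Thus $J=\sum_ia_iu_i'^\top$, which gives the first claims.

The same formula reads $u_i'=(1-h\omega_i)(I+wv^\top)u_i$. On $\mathbb R^k$, the map $I+wv^\top$ fixes the vectors orthogonal to $v$ and adds $\|v\|w$ to $v/\|v\|$. This gives the equality in (3). For the inequality, use $h\omega_i\le1/2$ and $\min_s[(1+sa)^2+s^2b^2]=b^2/(a^2+b^2)$. ∎

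Expand $g$ in the probabilists' Hermite polynomials:
$$g=\xi+q,\qquad q=\sum_{|\alpha|\ge2}\Lambda_\alpha\frac{H_\alpha(\xi)}{\alpha!},\qquad\Lambda_\alpha=\sum_ia_iu_i^\alpha,\qquad \kappa:=\sup_{|\alpha|\ge2}\|\Lambda_\alpha\|.$$
Here $\alpha\in\mathbb N^k$ is a multi-index. The number $\kappa$ measures the nonlinear terms relative to the thickness of the simplex, and it can be arbitrarily large. Let $M(w)=e^{\|\xi\|_1+k/2}$, and let $\mathbb E_\phi$ denote expectation over $w\sim\phi$.

**Lemma 13.** *Suppose $(1+\max_i\|u_i\|)^k<2$. Then:*

*(a) The supremum $\kappa$ is attained at some $\alpha$ with all $\alpha_j\le k+1$, and $\mathbb E_\phi\|q\|^2\ge c\kappa^2$.*

*(b) $\|q\|+\|\nabla q\|\le C\kappa M$, and $\|\sum_ia_i(e_i-1)^p\|\le\kappa M^p$ for integers $p\ge2$.*

*(c) $\|\nabla q(w)\,g(\tilde w)\|\le\kappa M(w)M(\tilde w)$ for all $w,\tilde w$.*

*Proof.* (a) The monic polynomial $\prod_i(s-u_{ij})$ vanishes at the $j$-th coordinate $u_{ij}$ of every edge. Its lower coefficients have absolute sum less than one. If $\alpha_j\ge k+2$, it expresses $\Lambda_\alpha$ as a combination, with coefficients of absolute sum less than one, of terms whose $j$-th index is smaller but at least $2$. Induction gives the first claim. The second follows from $\mathbb E_\phi\|q\|^2=\sum\|\Lambda_\alpha\|^2/\alpha!$.

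(b) As a power series in $u$, the function $e^{\langle\xi,u\rangle-\|u\|^2/2}$ has coefficients $H_\alpha(\xi)/\alpha!$, with absolute sum at most $M$. This bounds $q$ and $\nabla q$. A product of $p\ge2$ factors $e^{\langle\xi,u\rangle-\|u\|^2/2}-1$ has no terms of degree below two, and its coefficients have absolute sum at most $M^p$.

(c) Since $\nabla q=\sum_i(e_i-1)a_iu_i^\top$, duality gives
$$\nabla q(w)g(\tilde w)=\sum_ia_i(e_i(w)-1)(e_i(\tilde w)-1).$$
Now argue as in (b). ∎

## Appendix B. Proofs for Section 4

### B.1 Proof of Lemma 7

**Tightness.** Let $\varphi(y)=(e^{\|y\|^2/3}-e^{4/3})_+$ and $\Phi=\sum_i\pi_i\varphi(\mu_i)$. The function $\varphi$ is convex and $\mathbb E_x\varphi(x)<\infty$. Since $\mu_i'$ is a convex combination of $\mu_i$ and $x$,
$$\Phi'-\Phi\le h\Big(\varphi(x)-\sum_i\psi_i(x)\varphi(\mu_i)\Big).\tag{4}$$

Going down the sorted norms, we find $r=\|\mu_j\|\ge4^{-n}R$ such that no norm lies in $(r/4,r)$. Suppose $r>8$ and $\|x-\frac34\mu_j\|\le1$. Then $x$ is within $r/4+1$ of $\mu_j$, and at distance at least $r/2-1$ from every mean of norm at most $r/4$. So the mean nearest to $x$ has norm at least $r$, and its membership weight is at least $\pi_{\min}$.

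This event has probability at least $ce^{-(3r/4+1)^2/2}$. Since $9/32<1/3$, and $R$ is bounded when $r\le8$, we obtain for all $\boldsymbol\mu$
$$\mathbb E_x\Phi'-\Phi\le h\,(C-ce^{cR^2}).\tag{5}$$
Summing over time shows that the time averages of $\mathbb Ee^{cR^2}$ stay bounded. This gives tightness and the convergence of integrals. The chain is Feller, so every long-run law $\nu$ is stationary.

**A first bound.** Fix an integer $p\ge3$. We claim that
$$\mathbb E_x\Phi'-\Phi\le h\,(-U^p+C\,\mathcal I\,U^{p-2}+Ch^p).\tag{6}$$
For $R$ above a constant $R_1$, this follows from (5). For $R\le R_1$, Fact 1 gives $\mathcal I\ge cU^2$, so (5) also covers $1\le R\le R_1$. If $R\le1$, then $\Phi=0$, and $\Phi'=0$ unless $\|x\|>\pi_{\min}/h$. In that case (4) gives $\mathbb E_x\Phi'\le Ch^{p+1}$. This proves (6), and summing it over time yields
$$\nu(U^p)\le C\nu(\mathcal IU^{p-2})+Ch^p .$$

Each step has length at most $Ch(\|x\|+\sqrt U)$. Taylor's formula and Fact 1 give
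$$\mathbb E_x(U')^{p-1}-U^{p-1}\le-2(p-1)h\,\mathcal IU^{p-2}+Ch^2(U^{p-2}+U^p)+Ch^{2p-2}.$$
The left side has $\nu$-mean zero. Combining the last two displays gives $\nu(U^p)\le Ch\,\nu(U^{p-2})+Ch^p$ for small $h$. By Hölder's inequality, $\|U\|_p\le C\sqrt h$, where norms are taken in $L^p(\nu)$.

**The sharp bound.** Unroll the recursion for $m$ from Lemma 11 in the stationary chain. The Gaussian part has covariance at most $hI$. By Minkowski's inequality,
$$\|m\|_p\le C\sqrt h+C\|S\|_{2p}\le C\sqrt h .$$
Lemma 11 also gives $S'-S=O_*(hS)$ and
$$\mathbb E_xS'-S=-2h\operatorname{tr}\Sigma^2+hS\,O_*(\|m\|^2+U^{3/2}+h).$$
Apply stationarity to $S^p$ and use $\operatorname{tr}\Sigma^2\ge S^2/d$ to get
$$\nu(S^{p+1})\le\nu\big(S^p\,O_*(\|m\|^2+U^{3/2}+h)\big).$$
By Hölder's inequality, $\|S\|_{p+1}\le C(h+\|U^{3/2}\|_{2p+2})$. Inserting the first bound gives $\|U\|_p\le Ch^{3/4}$ for every $p$. Inserting this in turn gives $\|U\|_p\le Ch$. ∎

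### B.2 Proof of Lemma 8

Write $z=m/\sqrt h$ and $Z=\Sigma/h$ before the limit as well. Lemmas 7 and 11, together with $\mathbb E_xXZX=Z+(\operatorname{tr}Z)I$, give the following expansions in every $L^p$:
$$z'-z=\sqrt h\,x-hz+O(h^{3/2}),\qquad Z'-Z=h(XZ+ZX)+O(h^{3/2}),$$
$$\mathbb E_xZ'-Z=h^2\big(zz^\top Z+Zzz^\top-2Z^2+Z+(\operatorname{tr}Z)I\big)+O(h^{5/2}).$$

Let $f_0$ be a polynomial and $f\in C_c^\infty$. Apply stationarity to $f_0(z)f(Z)$, divide by $h$ and pass to the limit:
$$\mathbb E\big[(\tfrac12\Delta f_0-\langle z,\nabla f_0\rangle)(z)\,f(Z)\big]=0 .$$
The nonconstant Hermite polynomials of $\mathcal N(0,I/2)$ are eigenfunctions of this operator with nonzero eigenvalues. So the conditional moments of $z$ given $Z$ are those of $\mathcal N(0,I/2)$, and they determine the conditional law.

Now apply stationarity to $f(Z)$, divide by $h^2$ and pass to the limit. Replacing $zz^\top$ by its conditional mean $I/2$ gives $\mathbb E\,\mathcal Af(Z)=0$. ∎

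### B.3 Proof of Lemma 9

**The diffusion.** Let $W$ be a Brownian motion on symmetric matrices whose covariance per unit time is that of $X$. Then $dW\,A\,dW=(A+(\operatorname{tr}A)I)\,dt$ for symmetric $A$, and $\mathcal A$ generates
$$dZ=dW\,Z+Z\,dW+(2Z+(\operatorname{tr}Z)I-2Z^2)\,dt.\tag{7}$$
If $Z_0=Y_0^\top Y_0$ with $Y_0$ an $r\times d$ matrix of rank $r$, Itô's formula shows that $Z=Y^\top Y$ solves (7), where
$$dY=Y\,dW+Y(\tfrac12I-Y^\top Y)\,dt.\tag{8}$$
The coefficients are locally Lipschitz, and the drift of $\operatorname{tr}Z$ is at most $(d+2)\operatorname{tr}Z$. So solutions are unique and global. Also, $Y_t$ is $Y_0$ times a continuous matrix stochastic exponential, which is invertible. Hence rank is conserved.

We use Echeverría's theorem [15, Theorem 4.9.17] in the following form. If $\mathcal A$ is a diffusion operator with continuous coefficients on a Euclidean space, and a probability measure $\lambda$ annihilates $\mathcal A(C_c^\infty)$, then the martingale problem has a stationary solution with marginal $\lambda$.

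By uniqueness, $\lambda$ is invariant for (7). So is its restriction to the set $\mathcal S_r$ of positive semidefinite matrices of rank $r$. We may therefore assume that $\lambda(\mathcal S_r)=1$ for some $r\ge1$.

**Eigenvectors.** The set $\mathcal S_r$ is a connected manifold of dimension $rd-r(r-1)/2$. In an eigenbasis of $Z$ with eigenvalues $s_i$, we have $(AZ+ZA)_{ij}=(s_i+s_j)A_{ij}$. As $A$ ranges over symmetric matrices, these directions span a space of that same dimension. The diffusion is thus elliptic on $\mathcal S_r$ and has at most one invariant probability there. Since (7) is equivariant under rotations, $\lambda$ is rotation invariant.

**Eigenvalues.** Draw $Z_0\sim\lambda$, and draw $Y_0$ uniformly from the $O(r)$-orbit $\{Y:Y^\top Y=Z_0\}$. Equation (8) commutes with left multiplication by $O(r)$, so $Y$ is stationary. Hence so is $G=YY^\top$, which satisfies
$$dG=2Y\,dW\,Y^\top+((d+2)G-2G^2)\,dt .$$
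Let $(E_a)$ be a Frobenius-orthonormal basis of symmetric $r\times r$ matrices, and put $T_a=G^{1/2}E_aG^{1/2}$. The generator of $G$ is
$$4\sum_aD^2f[T_a,T_a]+Df[(d+2)G-2G^2].$$

Equip the positive definite matrices with the metric $\operatorname{tr}(G^{-1}dG\,G^{-1}dG)$. Its geodesics are $G^{1/2}e^{tE}G^{1/2}$, and $\sum_aE_a^2=\frac{r+1}2I$. So its Laplacian is
$$\Delta f=\sum_aD^2f[T_a,T_a]+\tfrac{r+1}2Df[G].$$
The gradients of $\log\det G$ and $\operatorname{tr}G$ are $G$ and $G^2$. The generator is therefore $4(\Delta+\nabla\Psi\cdot\nabla)$, where
$$\Psi=\tfrac{d-2r}4\log\det G-\tfrac12\operatorname{tr}G .$$
Its semigroup has a strictly positive symmetric kernel with respect to
$$\sigma(dG)=e^{\Psi}(\det G)^{-(r+1)/2}\,dG .$$

An invariant probability has a density $\rho$ with respect to $\sigma$ that is fixed by the semigroup. By Jensen's inequality and conservation of mass, each $\min(\rho,c)$ is fixed as well. Positivity of the kernel then forces $\rho$ to be constant.

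So $\sigma$ is finite. It is the unnormalized Wishart measure with $p=d/2-r$, which gives $d/2-r>r-1$, that is, $r\le\lfloor(d+1)/4\rfloor$. Since $G$ and $Z$ have the same nonzero eigenvalues, $\lambda=\lambda_r$. ∎

### B.4 Proof of Lemma 10

Choose $k+1$ initially distinct means. By Proposition 6, almost surely their simplex has $V>0$ from time $k$ on. With the notation of Appendix A.2, define
$$F=\log V+\tfrac12\|Pm\|^2 .$$
The second term averages out the fast motion of the center.

**Claim.** *Fix $\varepsilon\in(0,1)$. For all small $h$ and every configuration with $V>0$ and $U\le h^{3/4}$,*
$$\mathbb E_xF'-F\ge h^2(b_k-\varepsilon)-hS.\tag{9}$$

Suppose that (9) fails along a sequence of configurations with $h\to0$. The edges tend to zero, so Lemma 13 applies. Passing to a subsequence, assume that $h\kappa\to\beta\in[0,\infty]$.

**Case 1: $\beta=0$.** Put $\tau=h(1+\kappa)\to0$, and note that $U^{3/2}\le h^{9/8}=o(\tau)$. In this case, an $O(\cdot)$ bound on a function of $w$ may hide a factor $e^{C\|w\|}$. By Lemma 13(b), $hN=O(\tau)$.

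Split $N=[N_\parallel\ N_\perp]$, where $N_\parallel$ is $k\times k$. Then
$$\log\frac{V'}V\ge h\operatorname{tr}N_\parallel+\frac{h^2}2\big(\|N_\perp\|_F^2-\operatorname{tr}(N_\parallel^2)\big)-C\|hN\|^3\Big(1+\log\frac{\|w\|}{\|w_\perp\|}\Big).\tag{10}$$
When $\|hN\|$ is below a small constant, this is Taylor's formula for $\frac12\log\det JJ^\top$. Otherwise it follows from (3). The last term has expectation $O(\tau^3)$.

*First-order term.* By the definition of $\omega_0$, for any function $\Xi$ of at most exponential growth,
$$\mathbb E_x[\omega_0\,\Xi(w)]=\mathbb E_\phi[\Xi(w)\rho(w)],\qquad\rho(w)=\frac{\phi(\mu_0+w)}{p_{\boldsymbol\mu}(\mu_0+w)} .$$
By (2),
$$\rho(w)=(\text{an affine function of }w)+\tfrac12w^\top(mm^\top-\Sigma)w+O(U^{3/2}).$$
Let $\partial_l^*=w_l-\partial_l$, so that
$$N_{jl}/\omega_0=\partial_l^*g_j=(w_jw_l-\mathbf 1_{j=l})+\partial_l^*q_j .$$
The last term contains only Hermite polynomials of degree at least three, so it is orthogonal to all quadratic polynomials. Therefore
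$$h\,\mathbb E_xN=h\,[I_k\ 0](mm^\top-\Sigma)+O(\tau U^{3/2}).\tag{11}$$
In particular, $h\,\mathbb E_x\operatorname{tr}N_\parallel\ge h\|Pm\|^2-hS-o(\tau^2)$.

*Second-order term.* Replacing $\omega_0$ by $1$ and $\mathbb E_x$ by $\mathbb E_\phi$ changes the expectation of this term by $O(\tau^2\sqrt U)$. After this replacement, $\|N_\perp\|_F^2$ has mean $(d-k)\mathbb E_\phi\|g\|^2$. Gaussian integration by parts, with $\partial_l\partial_j^*=\partial_j^*\partial_l+\mathbf 1_{j=l}$, gives
$$\sum_{j,l\le k}\mathbb E_\phi[\partial_l^*g_j\;\partial_j^*g_l]=\mathbb E_\phi\|g\|^2+\mathbb E_\phi(\operatorname{div}g)^2 .$$
By duality $\operatorname{div}g=\sum_ie_i$, so $\mathbb E_\phi(\operatorname{div}g)^2=k^2+o(1)$ however large $\kappa$ is. Also $\mathbb E_\phi\|g\|^2=k+\mathbb E_\phi\|q\|^2$. Since $d-k-1\ge1$, Lemma 13(a) shows that the second-order term has expectation at least
$$\tfrac12h^2\big(k(d-k-1)-k^2\big)+ch^2\kappa^2-o(\tau^2).$$

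*The correction term.* By Lemma 11,
$$\tfrac12\mathbb E_x\|Pm'\|^2-\tfrac12\|Pm\|^2=-h\|Pm\|^2+\tfrac12kh^2+o(h^2).$$
It remains to account for the change in $P$. Expanding $J^\top(JJ^\top)^{-1}J$ gives
$$P'-P=h\begin{pmatrix}0&N_\perp\\N_\perp^\top&0\end{pmatrix}+O(\|hN\|^2).$$
This also holds for large $hN$, because projections are bounded. By (11), $\mathbb E_x(P'-P)=O(\tau U+\tau^2)$. Since $m'=m+O(h)$,
$$\mathbb E_x[m'^\top(P'-P)m']=O\big(\tau U^2+\tau^2U+\tau h(\sqrt U+h)\big)=o(\tau^2).$$

When we add the three contributions, the terms $\pm h\|Pm\|^2$ cancel:
$$\mathbb E_xF'-F\ge h^2b_k-hS+ch^2\kappa^2-o\big(h^2(1+\kappa^2)\big).$$
This implies (9) for small $h$, a contradiction.

**Case 2: $\beta>0$.** Now $\kappa\to\infty$. Pass to a subsequence along which every $\Lambda_\alpha/\kappa$ converges. Then $g/\kappa$ and $q/\kappa$ converge pointwise, with their first derivatives, to an analytic function $\bar q(\xi)$. It is not identically zero, by Lemma 13(a).

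Dividing Lemma 13(c) by $\kappa^2$ gives $\nabla\bar q(\xi)\,\bar q(\tilde\xi)=0$ for all $\xi,\tilde\xi$. Hence $\bar q$ is invariant under translation by the span $K$ of its own values.

For fixed $w$, expand $\theta_i$ as a geometric series. Lemma 13(b) gives $v=\hat hg+O(h^2\kappa)$, so $v/(h\kappa)\to\bar q$. By (3), for almost every $w$,
$$\log\frac{V'}V\to L(w):=\tfrac12\log\big((1+\beta\langle\bar q,\xi\rangle)^2+\beta^2\|\bar q\|^2\|w_\perp\|^2\big),$$
where $L=+\infty$ if $\beta=\infty$. The density of $w$ converges to $\phi$ and is at most $e^{\|w\|}\phi(w)$. The lower bound in (3) therefore permits Fatou's lemma:
$$\liminf\ \mathbb E_x\log(V'/V)\ge\mathbb E_\phi L .$$

We show that $\mathbb E_\phi L>0$ when $\beta<\infty$. Condition on the component of $\xi$ orthogonal to $K$. This fixes $\bar q\in K$, which is almost surely nonzero. The variable $\langle\bar q,\xi\rangle/\|\bar q\|$ is then standard normal and independent of $w_\perp$. So the conditional mean of $L$ is
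$$\mathbb E\log\big\|\mathbf e+\beta\|\bar q\|\,\Gamma\big\|,\qquad\Gamma\sim\mathcal N(0,I_{d-k+1}),$$
for a unit vector $\mathbf e$. It is positive, because $\log\|\cdot\|$ is strictly subharmonic in dimension $d-k+1\ge3$.

The correction term decreases by at most $U/2\to0$. Thus $\mathbb E_xF'-F$ is eventually bounded below by a positive constant, again contradicting the failure of (9). The claim is proved.

**Averaging over time.** For any configuration with $V>0$, (3) gives $\mathbb E_xF'-F\ge-C(1+U)$. Together with (9), this shows that for small $h$ and all such configurations,
$$\mathbb E_xF'-F\ge D:=h^2(b_k-\varepsilon)-hS-C\,(U/h^{3/4})^{12}.$$

Condition on $\boldsymbol\mu(k)$, at which $F$ is almost surely finite. By (5), the conditional mean of $\Phi(T)$ is $O(T)$. Since $e^{U/3}\le\Phi+e^{4/3}$ and $F\le C(1+U)$, Jensen's inequality bounds the conditional mean of $F(T)$ above by $O(\log T)$. Summing the last display over time gives
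$$\limsup_{T\to\infty}\frac1T\sum_{t=k}^{T-1}\mathbb E\big[D(\boldsymbol\mu(t))\mid\boldsymbol\mu(k)\big]\le0\quad\text{almost surely}.$$

The function $D$ is bounded above, so the reverse Fatou lemma removes the conditioning. It is also continuous with polynomial growth, so Lemma 7 gives $\nu_h(D)\le0$. By the same lemma, $\nu_h\big((U/h^{3/4})^{12}\big)\le Ch^3$. Hence
$$\nu_h(S)/h\ge b_k-\varepsilon-Ch .$$
Letting $h\to0$ and then $\varepsilon\to0$ completes the proof. ∎
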